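# Relaxation Time Estimation in Transitive Markov Chains: Sharp Bounds from a Single Sample Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to constant factors, the path length needed to estimate the relaxation time of a transitive reversible Markov chain. With $S=\sum_{j\ge2}(1-|\lambda_j|)^{-2}$, the answer is $S/t_{\rm relax}$. This can be polynomially smaller than the number of states. The lower bound holds for every transitive spectrum, up to a bounded distortion. It also holds for lazy simple random walk: in dimension $k\ge6$, two tori of volume $2L^k$, with relaxation times in ratio nearly 4, cannot be told apart in $cL^{k-2}$ steps. A fully empirical confidence interval, computable in polynomial time, attains these bounds with no logarithmic loss.

## 1 Introduction

This work asks how much symmetry can help in estimating the relaxation time from one sample path. Let $(X_t)$ be an ergodic reversible chain on $d$ states, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_d>-1$. Its relaxation time is $t_{\rm relax}=1/\gamma_\star$, where $\gamma_\star=\min_{j\ge2}(1-|\lambda_j|)$. An observer knows $d$, sees $X_1,\dots,X_n$, and must report an estimate or a confidence interval.

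Hsu, Kontorovich and Szepesvári [8] gave the first fully empirical interval. They also showed that order $d\log(d)\,t_{\rm relax}$ observations can be necessary, and concluded that large state spaces call for structural assumptions. Their hard instances have one exceptional state. The assumption that rules this out most directly is transitivity: all states look alike. We show that the problem is then governed by

$$
S:=\sum_{j=2}^d\frac1{(1-|\lambda_j|)^2}\qquad\text{and}\qquad N:=\frac{S}{t_{\rm relax}}.
$$

These satisfy $t_{\rm relax}\le\sqrt S\le N\le d\,t_{\rm relax}$.

**Main results.**

1. In Section 3.1, we attach to every transitive chain a companion with a comparable spectrum, on which constant multiplicative accuracy requires $\Omega(N)$ observations (Theorem 1). With fewer, a valid upper confidence bound must be $\Omega(S/n)$. For $n\le c\sqrt S$ it must be infinite.
2. We prove the lower bound $\Omega(N)$ for lazy simple random walk on tori of dimension at least 6, with no modification of the chain (Theorem 2).
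3. In Sections 3.2 and 4, we construct an interval that is valid for all transitive chains and all $n$. It matches each of these lower bounds (Theorems 3 and 4).

The table compares orders of magnitude for some lazy simple random walks.

| State space | General rate $d\,t_{\rm relax}$ | $N$ |
|---|---|---|
| $\mathbb Z_L^k$, $k\le3$ | $L^{k+2}$ | $L^2$ |
| $\mathbb Z_L^4$ | $L^6$ | $L^2\log L$ |
| $\mathbb Z_L^k$, $k\ge5$ | $L^{k+2}$ | $L^{k-2}$ |
| $\{0,1\}^k$ | $k2^k$ | $2^k/k$ |

On the three-dimensional torus, for example, the relaxation time can be certified after $O(d^{2/3})$ steps.

**Related work.** For general reversible chains, the upper bound of [8] was improved to $\tilde O(t_{\rm relax}/\pi_\star)$ in [12, 9], where $\pi_\star$ is the least stationary probability. A non-reversible analogue appears in [15]. To our knowledge, the resulting $\tilde O(d\,t_{\rm relax})$ was the best bound available for transitive chains. Benjamini et al. [3] had earlier estimated the gap of a transitive graph from polynomially many returns to one vertex.

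Sublinear procedures based on collisions of restarted walks go back to Goldreich and Ron [5]. Closest to our work, Ben-Hamou, Oliveira and Peres [2] count intersections of restarted walks to estimate the size of a graph and its $\ell_2$ mixing time. That time determines $t_{\rm relax}$ only within a factor $\log d$. The first step of our algorithm adapts their statistic.

Peres, Sauerwald, Sousi and Stauffer [14] proved that $\sqrt S$ is the order of the intersection time of a lazy transitive chain. We use their second moment bound, and our Lemma 1 adapts their Proposition 3.4. Cycle counts in likelihood ratios [13] and semidefinite relaxations [6] are familiar from sparse block models. Estimating a spectrum from a sampled kernel matrix is studied in [10], and Lemma 4 adapts the cut-norm sampling argument of [1].

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\rho(f)$ for the integral of $f$ against a measure $\rho$. A *dyadic* number is a power of two. The letters $c,C$ denote positive constants that may change between appearances. They are absolute, except that for tori they may depend on the dimension.

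### 2.2 Setting

All chains are ergodic and reversible, with $d\ge2$. A transition matrix $P$ is *transitive* if for all states $x,y$ some permutation of the states preserves $P$ and sends $x$ to $y$. Then $P$ is symmetric and its stationary distribution is uniform. State labels are arbitrary, and the observer is not told the symmetries.

The *pattern* of a path is the set of pairs $(s,t)$ with $X_s=X_t$. Under transitivity its law does not depend on the initial state. By the Markov property, the patterns of disjoint time intervals are therefore independent.

Suppose the states are relabelled by a uniformly random permutation, and the initial label has any prescribed law. Given the pattern and the initial label, the other labels seen are uniformly random and distinct. Hence two randomly relabelled transitive chains on the same number of states are exactly as hard to distinguish as their patterns.

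## 3 Point estimation

### 3.1 Lower bounds

Call two transitive chains on the same number of states *$n$-close* if the laws of their length-$n$ patterns are within total variation distance $1/4$. If their relaxation times are $t<t'$, Section 2.2 gives two consequences, for any initial distribution.

- Every estimator errs by a factor of at least $\sqrt{t'/t}$, with probability at least $3/8$, on some relabelling of one of the chains.
- Suppose an interval has coverage $3/4$ on all transitive chains. On a random relabelling of the faster chain, its upper endpoint is at least $t'$ with probability at least $1/2$.

Given a transitive $P$ and $\alpha\ge1$, define a chain $P_\alpha$ on $[d]\times\{\pm1\}$ as follows. With probability $1-\gamma_\star$, the first coordinate moves according to $P$ and the sign is kept. Otherwise the chain *jumps*: the first coordinate is redrawn uniformly, and the sign is reversed with probability $1/(2\alpha)$.

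This chain is transitive. Its eigenvalues are $1$, $1-\gamma_\star/\alpha$, and two copies of each $(1-\gamma_\star)\lambda_j$, $j\ge2$. Moreover,

$$
1-|\lambda_j|\le1-(1-\gamma_\star)|\lambda_j|\le2(1-|\lambda_j|).\tag{1}
$$

So $P_\alpha$ has relaxation time $\alpha t_{\rm relax}$, and $S/2\le S(P_1)\le3S$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every transitive $P$ and every $\alpha\ge1$, the chains $P_1$ and $P_\alpha$ are $n$-close whenever*

$$
n\le c\max\{N/\alpha,\ \sqrt S\}.
$$

*Here $S$ and $N$ are those of $P$.*

A fixed $\alpha>1$ gives the lower bound $\Omega(N)$. For $n<cN$, the choice $\alpha=cN/n$ shows that a valid upper confidence bound is at least $cS/n$ with probability at least $1/2$. For $n\le c\sqrt S$, letting $\alpha\to\infty$ shows that it is infinite with probability at least $1/2$.

The next example has bounded degree and no jumps. Let

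$$
\Lambda_1=\{Lz:z\in\mathbb Z^k,\ z_1\text{ even}\},\qquad
\Lambda_2=\{Lz:z\in\mathbb Z^k,\ z_1+\dots+z_k\text{ even}\}.
$$

Both tori $\mathbb Z^k/\Lambda_i$ have $2L^k$ vertices, and the first is $\mathbb Z_{2L}\times\mathbb Z_L^{k-1}$. Lazy simple random walk has eigenvalues $1-k^{-1}\sum_j\sin^2(\pi y_j)$, with $y$ in the dual lattice. For $k\ge5$ the gaps are thus $k^{-1}\sin^2(\pi/2L)$ and $k^{-1}\sin^2(\pi/L)$, and both chains have $N\asymp L^{k-2}$.

**Theorem 2.** *For every $k\ge6$ there is $c>0$ such that, for all sufficiently large even $L$, the lazy simple random walks on $\mathbb Z^k/\Lambda_1$ and $\mathbb Z^k/\Lambda_2$ are $n$-close whenever $n\le cL^{k-2}$.*

Both theorems are proved in Appendix A, and they share one mechanism. Two pieces of path of length $t_{\rm relax}$ meet with probability about $t_{\rm relax}^2/S$. Each piece of the observed path therefore meets about $n/N$ others. For $n\le cN$ the graph of intersections is subcritical, and it lacks the cycles that would reveal the slow mode.

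### 3.2 An intersection-based estimator and its accuracy

To handle negative eigenvalues we pass to $Y_t:=X_{2t}$. Put

$$
\mu_j=\lambda_j^2,\qquad\mu=\max_{j\ge2}\mu_j,\qquad\tau=\frac1{1-\mu},\qquad S_2=\sum_{j\ge2}(1-\mu_j)^{-2}.
$$

Then $\tau\le t_{\rm relax}\le2\tau$ and $\tau^2\le S_2\le S$. For $T\ge2$ and $z\in[0,1]$, define the increasing function

$$
\psi_T(z):=\frac1{T^2}\sum_{s,t\in[T]}z^{|s-t|}.
$$

The average of $|s-t|$ over $[T]^2$ lies in $[T/4,T/3]$. Bernoulli's inequality and a geometric series give

$$
1-\frac{T(1-z)}3\le\psi_T(z)\le\frac2{T(1-z)}.\tag{2}
$$

We estimate $\psi_T(\mu)$. Let $n_0$ be the largest dyadic number with $6n_0\le n$. Take a dyadic $T\in[2,n_0/2]$ and put $m=n_0/(2T)$. Cut each of the time ranges $[1,n_0]$ and $[2n_0+1,3n_0]$ into $2m$ blocks of length $T$, and keep every other block. Call the kept blocks $I_1,\dots,I_m$ and $I'_1,\dots,I'_m$. Define

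$$
K_{ij}:=\frac d{T^2}\,\bigl|\{(s,t)\in I_i\times I'_j:Y_s=Y_t\}\bigr|-1,\qquad
\hat\psi_T:=\max\ \frac1{m^2}\sum_{i,j}K_{ij}\langle u_i,v_j\rangle.
$$

The maximum is over Euclidean vectors, of any dimension, satisfying

$$
\|u_i\|\le2,\quad\|v_j\|\le2,\quad\frac1m\sum_i\|u_i\|^2\le1,\quad\frac1m\sum_j\|v_j\|^2\le1.
$$

This is a semidefinite program. The pointwise constraints stop a few blocks with many intersections from dominating its value.

**Theorem 3.** *Let $P$ be transitive, $T\ge\tau$ and $\eta\in(0,1)$. Put $\Delta_T=(T+S_2/T)/n_0$. With probability at least $1-C\Delta_T^{1/5}/\eta$, we have $\hat\psi_T\le\psi_T(\mu)+\eta$ and, if $\psi_T(\mu)\ge1/4$, also $\hat\psi_T\ge\psi_T(\mu)-\eta$.*

The proof is in Appendix B. At scales $T\asymp\tau$ we have $\Delta_T=O(N/n)$. It remains to find such a scale, and to check from the data that $\Delta_T$ is small.

## 4 Fully empirical confidence intervals

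The procedure first bounds $S_2$, which also gives a crude bound on $\tau$. It then halves the scale repeatedly. Each test certifies the hypothesis $T\ge\tau$ needed for the next.

**Algorithm 1.** *Input:* the path, $d$, an accuracy $\varepsilon\in(0,1/2]$, and $\delta\in(0,1)$.

Set $\eta=2^{-21}\varepsilon^2$. Let $A$ be the least dyadic number above $C_0\eta^{-5}$, where $C_0$ is a large absolute constant. Let $r$ be the least odd integer above $8\ln(1/\delta)$. Split the path into $r$ pieces of length $n'=\lfloor n/r\rfloor$. If $n'<12A$, output $[1,\infty]$. Otherwise run the following on each piece, with $n_0$ computed from $n'$ and $T_0=n_0/A$.

1. For each dyadic $T\in[2,T_0]$, cut $[n_0]$ into windows of length $2T$. In a window whose $T$-th time is $a$, count the pairs $0\le s,t<T$ with $Y_{a-s}=Y_{a+t}$. Let $\bar J_T$ be the average count, and put $\hat H_T=d\bar J_T/T^2-1$.
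2. Let $\hat R$ be the least such $T$ with $\hat H_T\le1/10$. If there is none, return $[1,\infty]$.
3. Put $T_1=\max\{2,\hat R^2/T_0\}$ and examine $T=T_0,T_0/2,\dots,T_1$ in turn. At the first $T$ with $\hat\psi_T\ge0.3$, return
$$
\bigl\{(1-\sqrt z)^{-1}:z\in[0,1],\ |\psi_T(z)-\hat\psi_T|\le\eta\bigr\},
$$
or $[1,\infty]$ if this set is empty.
4. If Step 3 finds no such $T$, return $[1,T_1]$.

*Output* $[\hat t_-,\hat t_+]$, whose endpoints are the medians of the $r$ lower and the $r$ upper endpoints.

**Theorem 4.** *Let $b=C\varepsilon^{-10}\ln(2/\delta)$. For every transitive chain, every initial distribution and every $n$, the following hold together with probability at least $1-\delta$.*

1. *$t_{\rm relax}\in[\hat t_-,\hat t_+]$.*
2. *If $n\ge b\sqrt S$, then $\hat t_+\le\max\{t_{\rm relax}/(1-\varepsilon),\ bS/n\}$.*
3. *If $n\ge bN$, then $t_{\rm relax}/(1+\varepsilon)\le\hat t_-\le\hat t_+\le t_{\rm relax}/(1-\varepsilon)$.*

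The proof is in Appendix C. Solving the semidefinite programs only to accuracy $\eta/2$ changes just the constants, so the procedure runs in polynomial time. The standard inequalities used in [8] turn its output into the bounds $(\hat t_--1)\ln2\le t_{\rm mix}\le\lceil\hat t_+\ln(4d)\rceil$.

For fixed $\varepsilon$ and $\delta$, Theorems 1 and 4 agree at every path length:

| Path length | Best upper confidence bound that can be guaranteed |
|---|---|
| $n\le c\sqrt S$ | $\infty$ |
| $C\sqrt S\le n\le cN$ | of order $S/n$ |
| $n\ge CN$ | $(1+O(\varepsilon))\,t_{\rm relax}$ |

## 5 Discussion

Without structure, each state may need $t_{\rm relax}\log d$ visits on average [8]. On a high-dimensional torus, the right number is of order $1/t_{\rm relax}$.

Three questions remain. First, the dependence on $\varepsilon$ in Theorem 4 has not been optimized. Second, Theorem 1 concerns a companion of $P$, so it does not say that each transitive chain itself requires $N$ observations. Theorem 2 says this for two families of tori, but leaves out dimensions 4 and 5. Third, the validity of the interval uses exact transitivity, and a version tolerating bounded inhomogeneity would be useful.

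## A Proofs of the lower bounds

### A.1 Proof of Theorem 1

Put $p=\gamma_\star$ and $\theta=1-1/\alpha$, and start $P_\alpha$ uniformly. The jumps cut the first coordinate into independent *segments* $\omega_1,\omega_2,\dots$. Each is a stationary $P$-path whose length is geometric with mean $1/p$. Their law does not depend on $\alpha$.

The signs $\sigma_1,\dots,\sigma_m$ of the first $m$ segments are independent of the segments. Their density with respect to uniform signs is $\prod_{i<m}(1+\theta\sigma_i\sigma_{i+1})$.

Write $\omega\sim\omega'$ if two segments share a state, and let $q=\Pr(\omega_1\sim\omega_2)$.

**Lemma 1.** $q\le128/(p^2S)$.

*Proof.* Let $z=1-p$ and $G=\sum_{t\ge0}z^tP^t$. By transitivity, every diagonal entry of $G^2$ equals $g:=\operatorname{tr}(G^2)/d$. By Cauchy–Schwarz, no entry is larger.

For a segment $\omega$ started at $x$, the sum $\sum_tG(x,\omega(t))$ has mean $g$. Its second moment is at most

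$$
2\sum_yG(x,y)^2\,(G^2)(y,x)\le2g^2.
$$

By the Paley–Zygmund inequality, the sum is at least $g/2$ with probability at least $1/8$.

Call a position $s$ of $\omega_1$ *good* if $\sum_{t\ge s}G(\omega_1(s),\omega_1(t))\ge g/2$. Let $E$ be the event that $\omega_2$ visits the state at some good position. Conditioning on $\omega_2$ and stopping $\omega_1$ when it first hits $\omega_2$ gives $\Pr(E)\ge q/8$.

Now condition on $\omega_1$, and stop $\omega_2$ when $E$ first occurs. The expected number of pairs $(s,t)$ with $\omega_1(s)=\omega_2(t)$ from then on is at least $g/2$. The unconditional expected number of such pairs is $1/(p^2d)$. Hence $q\le8\Pr(E)\le16/(p^2\operatorname{tr}G^2)$.

Finally, since $\operatorname{tr}P^t\ge0$,

$$
\operatorname{tr}G^2=\sum_j(1-z\lambda_j)^{-2}=\sum_{t\ge0}(t+1)z^t\operatorname{tr}P^t\ge\sum_j(1+z\lambda_j)^{-2}.
$$

So $\operatorname{tr}G^2\ge\frac12\sum_j(1-z|\lambda_j|)^{-2}\ge S/8$, by (1). ∎

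**Lemma 2.** *For independent segments, $h_\ell:=\Pr(\omega_0\sim\omega_1\sim\dots\sim\omega_\ell)\le q(2q)^{\ell-1}$.*

*Proof.* We have $h_1=q$, so let $\ell\ge2$. Let $\omega_1^+$ be the part of $\omega_1$ from its first visit to $\omega_0$ onwards. If $\omega_1$ meets both $\omega_0$ and $\omega_2$, then $\omega_1^+\sim\omega_2$ holds either for $\omega_1$ or for its reversal, which has the same law. Therefore

$$
h_\ell\le2\Pr(\omega_0\sim\omega_1,\ \omega_1^+\sim\omega_2\sim\dots\sim\omega_\ell).
$$

Given $\omega_0$ and a first visit at state $x$, the piece $\omega_1^+$ is a fresh segment started at $x$. By transitivity, the probability of $\omega_1^+\sim\omega_2\sim\dots\sim\omega_\ell$ does not depend on $x$. It therefore equals $h_{\ell-1}$, and $h_\ell\le2qh_{\ell-1}$. ∎

**The likelihood ratio.** Let $m=\lceil20np\rceil$. By Markov's inequality, the first $m$ segments cover all $n$ observations except with probability $1/20$. If $m=1$ this proves the theorem, so assume $m\ge2$. Then $m\le40np$.

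Form a multigraph on $[m]$ with *time edges* $\{i,i+1\}$, and an *intersection edge* $\{i,j\}$ whenever $i\ne j$ and $\omega_i\sim\omega_j$. A *cluster* is a connected component of the intersection edges. Reveal the segments, and reveal the signs up to reversal of whole clusters. This information determines the pattern.

Condition on the segments. Expand the density of the signs over sets $F$ of time edges:

$$
\prod_{i<m}(1+\theta\sigma_i\sigma_{i+1})=\sum_F\theta^{|F|}\prod_{\{i,i+1\}\in F}\sigma_i\sigma_{i+1}.
$$

The products on the right are orthonormal under uniform signs, which is the law for $\alpha=1$. The likelihood ratio of the revealed information is the average of this expression over reversals of clusters. The average retains exactly those $F$ whose degrees are all even once clusters are contracted to points. Its second moment is thus $\sum_{F\text{ even}}\theta^{2|F|}$.

Every even $F$ is an edge-disjoint union of simple cycles $\Gamma$ of the contracted multigraph, with loops and double edges allowed. So the second moment is at most $\prod_\Gamma(1+\theta^{2|\Gamma|})$. By Jensen's inequality, the Kullback–Leibler divergence is at most the logarithm of the second moment. Averaging over the segments gives

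$$
{\rm KL}\le\mathbb E\sum_\Gamma\theta^{2|\Gamma|}.
$$

**Counting cycles.** Each $\Gamma$ extends, through intersection edges, to a simple cycle of the original multigraph whose time edges are exactly $\Gamma$. Time edges alone form no cycle. So for some $r\ge1$ the extended cycle alternates between $r$ runs of time edges and $r$ runs of intersection edges. The latter are vertex-disjoint, and hence are present independently.

Summing over its first vertex, direction and length, a run of time edges has total weight at most

$$
2m\sum_{a=1}^{m-1}\theta^{2a}\le2m\min\{m,\alpha\}.
$$

Lemma 1 gives $mq\le5120\,n/N$. This is at most $1/4$ for small $c$, because $\sqrt S\le N$. By Lemma 2, the expected number of intersection runs between two given vertices is then at most $\sum_{\ell\ge1}m^{\ell-1}h_\ell\le2q$. Consequently

$$
{\rm KL}\le\sum_{r\ge1}\rho^r,\qquad\text{where}\quad\rho:=4mq\min\{m,\alpha\}\le C\min\Bigl\{\frac{n^2}S,\frac{\alpha n}N\Bigr\}.
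$$

For small $c$, Pinsker's inequality bounds the total variation distance by $1/5$. Adding $1/20$ completes the proof. ∎

### A.2 Proof of Theorem 2

Let $Z$ be lazy simple random walk on $\mathbb Z^k$ from $0$, and let $B$ consist of its last $k-1$ coordinates. Both chains are projections of $Z$. Write $\equiv$ for coordinatewise congruence modulo $L$.

Put $T=L^2$ and $\ell=\lceil L^{3/2}\rceil$. By rounding up, we may assume that $T$ divides $n$ and that $n\le\kappa L^{k-2}$, for a small constant $\kappa$.

We use the local central limit theorem and the Gaussian bound $\Pr(Z_u=x)\le Cu^{-k/2}e^{-|x|^2/(Cu)}$ [7], together with their analogues for $B$. Summing over cosets gives

$$
cL^{-k}\le\Pr(Z_u\equiv x)\le CL^{-k}\qquad(u\ge T),\tag{3}
$$

$$
\Pr(Z_u\equiv0,\ Z_u\ne0)\le CL^{-k}\qquad(u\ge0),\tag{4}
$$

$$
\Pr(B_u\equiv0)\le C(u^{-5/2}+L^{-5})\qquad(u\ge1).\tag{5}
$$

**Reflections.** The *windows* are the time intervals $((i-1)T,iT]$. Call the step $Z_t-Z_{t-1}$ *free* if

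- it equals $\pm e_1$,
- the interval $[t-\ell,t+\ell]$ lies in one window, and
- $B_s\ne B_{s'}$ whenever $t-\ell\le s<t\le s'\le t+\ell$ and $(s,s')\ne(t-1,t)$.

A step at a time satisfying the second condition is free with probability at least $c$. This follows from the last-intersection argument of [11]. Two independent copies of $B$ have a finite expected number $g$ of intersection pairs, as $k-1\ge5$. Almost surely some pair is maximal in the product order. The expected number of maximal pairs is $g$ times the probability that $(0,0)$ is the only pair. That probability is therefore at least $1/g$.

A window is *active* if the partial sums of its free steps reach $\pm(L/2)e_1$. With probability at least $c$, a window contains at least $cT$ free steps. Given their times, their signs are independent and fair. By the central limit theorem, a window is active with probability at least $c$.

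To *reflect* an active window, negate its free steps up to the first time their sum reaches $\pm(L/2)e_1$. Reflections are commuting, probability-preserving involutions. They preserve $B$ and the times of free steps. A reflection translates the path after its window by $\pm Le_1$.

Let $Z^*$ be obtained by reflecting all active windows, and let $U_t=\{Z_t,Z_t^*\}\bmod L$. This set is unchanged by reflections. It is determined by the path modulo $L$ on the window containing $t$, including that window's starting position.

Call a window *clean* if it is active and $U_s\cap U_t=\emptyset$ for all $s$ in the window and all $t\in[n]$ with $|s-t|>\ell$. The set of clean windows is also unchanged by reflections.

**Lemma 3.** *Fix $M$ disjoint triples of consecutive windows. Condition on $Z_t\bmod L$ at all times not strictly inside a triple. If $\kappa$ is small and $L$ is large, the conditional probability that none of the $M$ middle windows is clean is at most $3e^{-cM}$.*

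*Proof.* The triples are independent bridges. For each of them, (3) gives two density bounds.

- The starting position modulo $L$ and the steps of the middle window have joint density in $[c,C]$, relative to a uniform start and independent unconditioned steps.
- The steps of any two of the three windows have density at most $C$, relative to unconditioned steps.

If $U_s$ meets $U_t$, then $B_s\equiv B_t$. By the second bound and (5), the probability that this happens for some $s$ in the middle window and $t$ in the triple with $|s-t|>\ell$ is at most

$$
CT\sum_{\ell<u\le2T}(u^{-5/2}+L^{-5})=O(L^{-1/4}).
$$

So, independently across triples, the middle window is active and has no such conflict with probability at least some $c_1>0$.

Reveal the triples from left to right. The sets $U_t$ preceding the current triple are known and contain at most $2n$ points. By the first density bound, the middle window conflicts with them with probability at most $CnTL^{-k}\le c_1/8$. Revealing from right to left gives the same bound for conflicts with later times.

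Apply Hoeffding's inequality three times. Except with probability $3e^{-cM}$, at least $c_1M/2$ middle windows are active with no conflict in their own triple, and fewer than $c_1M/4$ have each of the other two kinds of conflict. Some middle window is then clean. ∎

**Comparing the patterns.** A *run* is a maximal union of consecutive windows that are not clean. A *winding cycle* consists of times $s_j,t_j$ in distinct runs $R_j$, for $1\le j\le r$, such that

$$
Z_{t_j}\equiv Z_{s_{j+1}}\quad(1\le j\le r,\ s_{r+1}=s_1),\qquad\sum_j(Z_{t_j}-Z_{s_j})\ne0.\tag{6}
$$

Call $Z$ *tame* if both $Z$ and $Z^*$ move less than $L/2$ in every coordinate over every interval of at most $\ell$ steps in $[0,n]$. By Hoeffding's inequality and a union bound, $Z$ is tame with probability $1-o(1)$.

Partition the paths into orbits under reflections of clean windows. Conditionally on its orbit, the path is uniform on it. We claim that the patterns on the two tori have the same conditional law whenever the orbit contains a tame path $Z$ with no winding cycle. Let $Z'$ be uniform on the orbit of such a $Z$.

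First consider $0<t-s\le\ell$. The steps between $s$ and $t$ lie in at most two windows, so each coordinate of $Z'_t-Z'_s$ is less than $L$ in absolute value. On either torus, the pair is in the pattern exactly when $Z'_s=Z'_t$. This equality is impossible if a free step lies between $s$ and $t$, and is unaffected by reflections otherwise. So these pairs are the same on both tori, throughout the orbit.

Next consider $t-s>\ell$. By cleanliness, $Z'_s\equiv Z'_t$ holds exactly when $s$ and $t$ lie in runs, say $R$ and $R'$, and $Z_s\equiv Z_t$. For such a pair put

$$
z=(Z_t-Z_s)/L,\qquad h(s,t)=z_2+\dots+z_k\bmod2.
$$

Let $\beta(R)$ be the parity of the number of windows before $R$ that are reflected in passing from $Z$ to $Z'$. The pair is in the first pattern exactly when $z_1+\beta(R)+\beta(R')$ is even. It is in the second exactly when $z_1+h(s,t)+\beta(R)+\beta(R')$ is even.

Regard these pairs as the edges of a multigraph on the runs, with loops allowed. A simple cycle with odd total $h$ would be a winding cycle. Hence there is a function $\beta_0$ with $h(s,t)=\beta_0(R)+\beta_0(R')\bmod2$ on every edge. The differences of $\beta$ between consecutive runs are independent fair bits, so adding $\beta_0$ preserves their law. This proves the claim.

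The total variation distance is therefore at most $o(1)+\Pr(\text{a winding cycle exists})$.

**Winding cycles are unlikely.** Fix $s_1,t_1,\dots,s_r,t_r$. Put $u_j=|t_j-s_j|$ and $u=\sum_ju_j$. Distinct runs are separated by a window, so we may assume that the $r$ intervals with endpoints $s_j,t_j$ are at least $T$ apart.

The displacements $Z_{t_j}-Z_{s_j}$ are independent, and by symmetry their sum has the law of $Z_u$. The congruences in (6) force this sum to vanish modulo $L$. Given the displacements, they also prescribe modulo $L$ the displacement across each of the $r-1$ gaps between the intervals. By (3), each prescription holds with probability at most $CL^{-k}$, independently.

If $u<T$, then (4) bounds the probability of (6) by $(CL^{-k})^r$.

If $u\ge T$, then (3) gives the same bound for the congruences alone. The $j$-th interval contains at least $u_j/(3T)-2$ disjoint triples of windows, and in a winding cycle none of their middle windows is clean. The congruences are measurable with respect to the conditioning in Lemma 3, so the two bounds multiply.

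In both cases, after adjusting constants, the given times form a winding cycle with probability at most $(CL^{-k})^re^{-cu/T}$. Summing over all choices,

$$
\Pr(\text{a winding cycle exists})\le\sum_{r\ge1}\Bigl(CL^{-k}\,n\sum_{v\in\mathbb Z}e^{-c|v|/T}\Bigr)^r\le\sum_{r\ge1}(C\kappa)^r.
$$

This is below $1/5$ for small $\kappa$, which completes the proof. ∎

## B Proof of Theorem 3

### B.1 Reduction to independent block chains

The statistic depends only on the pattern, so we may assume that $Y$ is stationary. We may also assume $\Delta_T\le1/8$, since the claim is otherwise vacuous for large $C$.

The $\chi^2$ divergence of $(Y_{n_0},Y_{2n_0+1})$ from the product of its marginals is $\sum_{j\ge2}\mu_j^{2(n_0+1)}\le S_2/n_0^2$. By the Markov property, we may treat the two time ranges as independent, at a cost of $\sqrt{S_2}/n_0\le\Delta_T$ in probability.

The paths $W_i,W'_j\in[d]^T$ on the kept blocks then form two independent stationary Markov chains. Let $\nu$ be their common marginal, and let $\hat\nu,\hat\nu'$ be their empirical measures. Consecutive kept blocks are separated by $T+1$ transitions. So the transition operator has norm $\lambda\le\mu^{T+1}\le1/e$ on mean-zero functions in $L^2(\nu)$, and $(1+\lambda)/(1-\lambda)\le3$. Summing covariances gives

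$$
\operatorname{Var}\hat\nu(f)\le3\nu(f^2)/m.\tag{7}
$$

We also use [4, Theorem 2.1]. For a stationary chain with operator norm $\lambda$ and a function $f$ with values in $[a,b]$, it states that $\sum_{i\le m}f(W_i)$ is sub-Gaussian with variance proxy $\frac{1+\lambda}{1-\lambda}\,m(b-a)^2/4$.

### B.2 The kernel

Let $f_2,\dots,f_d$ be the nonconstant eigenfunctions of $P$, orthonormal for the uniform distribution. Write $\bar f(w)$ for the average of $f$ along a block $w$. Since $d\,\mathbf 1\{x=y\}-1=\sum_{j\ge2}f_j(x)f_j(y)$, we have $K_{ij}=K(W_i,W'_j)$ for

$$
K(w,w')=\sum_{j\ge2}\bar f_j(w)\bar f_j(w').
$$

Stationarity gives $\nu(\bar f_j\bar f_l)=\mathbf 1\{j=l\}\,\psi_T(\mu_j)$. Thus $K$ has operator norm $\psi:=\psi_T(\mu)$ on $L^2(\nu)$, and by (2),

$$
D:=1+\iint K^2\,d\nu\,d\nu=1+\sum_{j\ge2}\psi_T(\mu_j)^2\le1+4S_2/T^2.
$$

Put $\Delta=D/m$, so that $\Delta\le8\Delta_T\le1$. Note also that $K\ge-1$ and $\nu(K(w,\cdot))=0$ for all $w$. Hence $|K|\le K+2$ and $\mathbb E|K_{ij}|\le2$.

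### B.3 The lower estimate

Assume $\psi\ge1/4$. Let $F(x)$ list the values at $x$ of an orthonormal basis of the $\mu$-eigenspace of $P^2$, divided by the square root of its dimension. The projection onto this eigenspace commutes with the symmetries of $P$, so its diagonal is constant. Hence $\|F(x)\|=1$ for all $x$.

Set $u(w)=\bar F(w)/\sqrt\psi$. Then $\|u\|\le2$ and $\nu(\|u\|^2)=1$. The variable

$$
Q=\frac1{m^2}\sum_{i,j}K_{ij}\langle u(W_i),u(W'_j)\rangle
$$

has mean $\psi$. Apply (7) to its conditional variance given $(W'_j)$, and then to its conditional mean. This gives $\operatorname{Var}Q\le96\Delta$.

By (7), $a=\hat\nu(\|u\|^2)$ and $a'=\hat\nu'(\|u\|^2)$ have mean 1 and variance at most $48/m$. Dividing the two families of vectors by $\sqrt{\max\{1,a\}}$ and $\sqrt{\max\{1,a'\}}$ makes them feasible. Therefore

$$
\hat\psi_T\ge\psi-|Q-\psi|-|a-1|-|a'-1|,
$$

and $\mathbb E(\psi-\hat\psi_T)_+\le C\sqrt\Delta$.

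### B.4 The upper estimate

Let $\phi(y)=\max_{|x|\le1}(xy-\psi x^2/2)$. This function is 1-Lipschitz, and $0\le\phi(y)\le|y|$.

**Lemma 4.** *Fix a probability measure $\rho$ on blocks. For $|v|\le1$ put $g_v(w)=\int K(w,w')v(w')\,\rho(dw')$, and let $g_1$ correspond to $v=1$. For every integer $k\ge1$,*

$$
\mathbb E\sup_v\,(\hat\nu-\nu)(\phi\circ g_v)\le\nu(|g_1|)+2\Bigl(\frac1k\iint K^2\,d\nu\,d\rho\Bigr)^{1/2}+3\sqrt{\frac km}.
$$

*Proof.* Let $\tilde\phi=\min\{\phi,2\}$. Since $|g_v|\le2+g_1$, we have $0\le\phi\circ g_v-\tilde\phi\circ g_v\le|g_1|$. Replacing $\phi$ by $\tilde\phi$ thus costs at most the first term.

Draw $w_1,\dots,w_k$ independently from $\rho$, and independently of $\hat\nu$. For $\sigma\in\{\pm1\}^k$ put $h_\sigma=k^{-1}\sum_l\sigma_lK(\cdot,w_l)$.

For a given $v$, choose the $\sigma_l$ independently with conditional means $v(w_l)$. Then $h_\sigma(w)$ has mean $g_v(w)$, and standard deviation at most $e(w):=(\rho(K(w,\cdot)^2)/k)^{1/2}$. So for every realization of $\hat\nu$ and every $v$,

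$$
(\hat\nu-\nu)(\tilde\phi\circ g_v)\le(\hat\nu+\nu)(e)+\mathbb E_{w_1,\dots,w_k}\max_\sigma\,(\hat\nu-\nu)(\tilde\phi\circ h_\sigma).
$$

The right side does not involve $v$. By Jensen's inequality, the mean of its first term is at most the second term in the lemma. Given $w_1,\dots,w_k$, the maximum is over $2^k$ centered sub-Gaussian variables with variance proxy $3/m$. Its mean is at most $\sqrt{6k\ln2/m}\le3\sqrt{k/m}$. ∎

For probability measures $\rho,\rho'$ on blocks, define

$$
V(\rho,\rho')=\sup_{|u|,|v|\le1}\Bigl\{\iint u(w)K(w,w')v(w')\,\rho(dw)\rho'(dw')-\frac\psi2\rho(u^2)-\frac\psi2\rho'(v^2)\Bigr\}.
$$

This quantity is symmetric and nonnegative. The operator norm of $K$ gives $V(\nu,\nu)=0$. Maximizing over $u$ pointwise shows that

$$
V(\hat\nu,\rho)-V(\nu,\rho)\le\sup_v\,(\hat\nu-\nu)(\phi\circ g_v).
$$

Apply Lemma 4 twice with $k=\lceil\sqrt{mD}\,\rceil$. First apply it to $\hat\nu$, conditionally on $\rho=\hat\nu'$. Here (7) gives $\mathbb E\,\nu(|g_1|)\le\sqrt{3\Delta}$. Then apply it to $\hat\nu'$ with $\rho=\nu$, where $g_1=0$. We obtain

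$$
\mathbb E\,V(\hat\nu,\hat\nu')\le C\Delta^{1/4}.\tag{8}
$$

For any reals $x_i,y_j\in[-M,M]$, scaling gives

$$
\frac1{m^2}\sum_{i,j}K_{ij}x_iy_j\le\frac\psi{2m}\Bigl(\sum_ix_i^2+\sum_jy_j^2\Bigr)+M^2V(\hat\nu,\hat\nu').\tag{9}
$$

If some blocks coincide, first average the coefficients over equal blocks. This preserves the left side and does not increase the right.

Now take feasible vectors $u_i,v_j$, a standard Gaussian vector $\xi$, and $s>0$. Let $x_i$ and $y_j$ be $\langle\xi,u_i\rangle$ and $\langle\xi,v_j\rangle$, clipped to $[-2s,2s]$. Clipping changes each variable by at most $2e^{-s^2/4}$ in $L^2$. Hence

$$
|\langle u_i,v_j\rangle-\mathbb E_\xi x_iy_j|\le8e^{-s^2/4}.
$$

Averaging (9) over $\xi$ yields

$$
\hat\psi_T\le\psi+4s^2V(\hat\nu,\hat\nu')+8e^{-s^2/4}\,\frac1{m^2}\sum_{i,j}|K_{ij}|.
$$

Take $s^2=\ln(e/\Delta)$. By (8), $\mathbb E(\hat\psi_T-\psi)_+\le C\Delta^{1/4}\ln(e/\Delta)\le C\Delta^{1/5}$. Markov's inequality, applied here and in Section B.3, proves the theorem. ∎

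## C Proof of Theorem 4

We first analyze one piece of the path. The algorithm uses only its pattern, so we may assume stationarity.

**Steps 1 and 2.** By reversibility, the count $J$ in one window is the number of intersections of two independent length-$T$ paths from a common state. Therefore

$$
\mathbb EJ=\frac{T^2}d(1+H_T),\qquad H_T:=\sum_{j\ge2}\Bigl(\frac1T\sum_{s=0}^{T-1}\mu_j^s\Bigr)^2.
$$

For transitive chains, such a count satisfies $\mathbb EJ^2\le4(\mathbb EJ)^2$ [14, Lemma 3.2]. The $n_0/(2T)$ counts are independent by Section 2.2. By Chebyshev's inequality and a geometric sum, except with probability $C/A$,

$$
0.98(1+H_T)\le1+\hat H_T\le1.02(1+H_T)\quad\text{for all dyadic }T\in[2,T_0].\tag{10}
$$

With $x_j=T(1-\mu_j)$, the $j$-th term of $H_T$ lies between $(1+x_j)^{-2}$ and $x_j^{-2}$. Assume (10).

If $\hat H_T\le1/10$, then $H_T<1/4$. Every $x_j$ then exceeds 1, so $S_2/(4T^2)\le H_T<1/4$. Conversely, $T\ge4\sqrt{S_2}$ gives $H_T\le1/16$ and hence $\hat H_T\le1/10$. Thus

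$$
\hat R>\sqrt{S_2}\ \text{ whenever it exists};\qquad\hat R\text{ exists and }\hat R<8\sqrt S\ \text{ if }T_0\ge8\sqrt S.\tag{11}
$$

**The descent.** Apply Theorem 3 at every dyadic $T$ with $\max\{2,\tau,S_2/T_0\}\le T\le T_0$. This set of scales is deterministic, and

$$
\Delta_T=\frac1A\Bigl(\frac T{T_0}+\frac{S_2}{TT_0}\Bigr).
$$

Summing two geometric series bounds the total failure probability by $CA^{-1/5}/\eta$. For large $C_0$, all these estimates and (10) hold together with probability at least $3/4$. We work on this event, and suppose that $\hat R$ exists.

By (11), $T_0\ge\hat R\ge\tau$ and $T_1\ge S_2/T_0$. Suppose Step 3 examines a scale $T\ge\tau$ and does not stop. Then $\psi_T(\mu)\le1/3$, since otherwise $\hat\psi_T>1/3-\eta>0.3$. By (2), this forces $T\ge2\tau$. It also forces $T>2$, because $\psi_2\ge1/2$. By induction, every scale examined is at least $\tau$.

It follows that Step 4 is reached only when

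$$
T_1=\hat R^2/T_0\ge2\tau\ge t_{\rm relax}.\tag{12}
$$

Its interval then contains $t_{\rm relax}$.

**The inversion.** Suppose Step 3 stops at $T$. Then $\psi_T(\mu)\ge0.3-\eta\ge1/4$, so both inequalities of Theorem 3 apply. Thus $\mu$ belongs to the interval

$$
\mathcal Z=\{z\in[0,1]:|\psi_T(z)-\hat\psi_T|\le\eta\}.
$$

Every $z\in\mathcal Z$ has $\psi_T(z)\ge1/4$, and hence $1-z\le8/T$ by (2). If $T\ge16$, then $z^T\ge2^{-16}$, so $\psi_T'(z)\ge2^{-18}T$. If $T\le8$, the terms with $|s-t|=1$ give the same bound. Since $T\ge\tau$,

$$
|z-\mu|\le2^{19}\eta/T\le\tfrac14\varepsilon^2(1-\mu)\qquad(z\in\mathcal Z).
$$

If $\mu\ge1/4$, then $|\sqrt z-\sqrt\mu|\le2|z-\mu|\le\varepsilon\gamma_\star$. If $\mu<1/4$, then $|\sqrt z-\sqrt\mu|\le|z-\mu|^{1/2}\le\varepsilon/2\le\varepsilon\gamma_\star$. So the interval returned contains $t_{\rm relax}$ and lies in $[t_{\rm relax}/(1+\varepsilon),\,t_{\rm relax}/(1-\varepsilon)]$.

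**Conclusion.** On our event, every possible output contains $t_{\rm relax}$. If $T_0\ge8\sqrt S$, then (11) and (12) bound its upper endpoint by $\max\{t_{\rm relax}/(1-\varepsilon),\,64S/T_0\}$. If $T_0\ge64N$, then also $T_0\ge8\sqrt S$, and $\hat R^2/T_0<t_{\rm relax}$. In that case (12) fails, so Step 3 stops.

Since $T_0\ge n'/(12A)$ and $A=O(\varepsilon^{-10})$, the three assertions of the theorem hold for each piece with probability at least $3/4$. The pieces have independent patterns. By Hoeffding's inequality, a majority of them succeed with probability at least $1-e^{-r/8}\ge1-\delta$. Any bound satisfied by a majority of the endpoints is satisfied by their median. ∎
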